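\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\TV}{TV}

\title{A Short Dialogue Theorem for Human-AI Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration alone does not guarantee that combining a human with an algorithm will help. The usual remedies are to assume independence or to learn the agents' joint behavior. We study collaboration with neither. Each of $n$ agents has a known individual record on a shared set of $2^d$ scenarios, such as a label together with $d-1$ binary concepts. The agents' errors may be correlated arbitrarily. For every task with $k$ actions and losses in $[0,1]$, we prove that the best worst-case guarantee of any rule that sees \textit{all} of the agents' information is attained, up to $\epsilon$, by a dialogue of $O(nd^2\epsilon^{-3}\log k)$ bits in which the agents only name scenarios. Conversely, the performance of any $b$-bit dialogue, even one designed with full joint knowledge, is guaranteed by individual records on some $b$ concepts. For two agents and binary labels, we show that in the worst case $d^2$ is optimal up to logarithmic factors, dialogues of polynomial length need $\Omega(d/\log d)$ turns, and the records cannot be dispensed with. In contrast, gains that rely on independence given the scenario can require $2^{\Omega(d)}$ bits.
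\end{abstract}

\section{Introduction}

A hospital that pairs a clinician with a model would like to know in advance that the pair will do better than either member, a goal known as \textit{complementarity}. The hospital can test each member separately. It is much harder to learn how their mistakes line up, and that knowledge must be acquired again for every new pairing.

\citet{peng} showed how much this missing knowledge matters. Suppose that agents report calibrated probabilities for a binary label. Then any deterministic rule that is never worse than the worst agent must defer to one fixed agent, except when somebody is certain. They identify independence and learned joint behavior as the sources of successful collaboration, and suggest that some such condition is needed. Knowing each agent's full record on the label does not change the picture: the best guarantee is then to follow the best agent \citep{deoliveira}.

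Both results concern agents who are evaluated on the label alone. Suppose instead that a treatment is appropriate exactly when two findings $Z_1,Z_2$ are both present, and that the findings are independent fair bits. The model reads $Z_1$ and the clinician reads $Z_2$, each with error rate $5\%$ whatever the true findings. Either agent alone has error $25\%$. Combining their readings has error at most $10\%$, however their mistakes are correlated. That a richer state can make sources worth combining is known \citep{deoliveira}. But with $d$ concepts, a single forecast consists of $2^d$ numbers, and the optimal rule may depend on all of them. No person can report or absorb such a forecast. We ask how much of this guaranteed complementarity agents can obtain by exchanging only a few messages.

Our main result is that they can obtain essentially all of it. Call a complete description of the label and the concepts a \textbf{scenario}. An agent's \textbf{record} is the joint distribution of the scenario and that agent's own information. Let $\OPT$ be the smallest expected loss that a rule seeing everybody's information can guarantee, over all joint distributions consistent with the records.

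\begin{theorem}[Informal]
Consider $n$ agents with publicly known records on at most $2^d$ scenarios, and a task with $k$ actions and losses in $[0,1]$. There is a dialogue of $O(nd^2\epsilon^{-3}\log k)$ bits, ending in a possibly randomized action, whose expected loss is at most $\OPT+\epsilon$ under every correlation between the agents.
\end{theorem}

The bound does not depend on how much private information the agents hold, and nothing is assumed about how that information interacts. If any rule is guaranteed to beat the best agent by $\gamma$, the dialogue is guaranteed to do so by $\gamma-\epsilon$.

The theorem has a converse (Theorem~\ref{thm:converse}). Whatever a short dialogue achieves with full joint knowledge, individual records on a few suitably chosen concepts already guarantee. So for a fixed task, number of agents and tolerance, the bits that a team must exchange and the concepts that it must share agree up to squaring. We also show that the remaining ingredients are needed (Theorem~\ref{thm:limits}). Without records, or with only one message per agent of polynomial length, a team can be left near chance although $\OPT$ is near zero. Finally, the theorem has no analogue for agents who are independent given the scenario. Guarantees that survive arbitrary correlation are always cheap to communicate, while those that rely on independence can be exponentially expensive.

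The proof (Section~\ref{sec:proof}) has two steps. By duality, every guarantee is a division of labor: each agent receives a subtask, and the team's loss is bounded by the sum of the subtask losses. The main step is to carry out an arbitrary division of labor with few bits. The team keeps a tentative decision and a distribution over the scenarios that threaten it. We show that some agent can always dispose of a noticeable part of the threat by listing a few scenarios. This extends a classical theorem of \citet{auy} from the computation of Boolean functions to general decision problems.

\section{A Short Dialogue Theorem}

Let $\WW$ be a set of scenarios with $2\le|\WW|\le2^d$. A \textbf{task} is a set $A$ of $k\ge2$ actions and a loss $\ell:A\times\WW\to[0,1]$, which we extend linearly to mixed actions in $\Delta(A)$. In \textbf{binary classification}, each scenario carries a label in $\{0,1\}$, and the loss is the 0-1 error in guessing it. Agent $i\in[n]$ privately observes a signal $X_i$ in a finite set $\XX_i$.

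\begin{definition}
A \textbf{setting} is a joint distribution of the scenario $W$ and the signals $X=(X_1,\dots,X_n)$. The \textbf{record} of agent $i$ is the distribution $\rho_i$ of $(W,X_i)$. Two settings with the same records $\rho=(\rho_1,\dots,\rho_n)$ are \textbf{consistent} with each other, and with $\rho$.
\end{definition}

The signal may itself be a calibrated forecast in $\Delta(\WW)$. In that case the record only adds how often the agent makes each forecast. Taking $\WW=\{0,1\}$ gives the agents of \citet{peng}.

\begin{definition}
A \textbf{strategy} is a map $\CC:\XX_1\times\dots\times\XX_n\to\Delta(A)$. Its \textbf{guarantee} $\err_\rho(\CC)$ is the maximum of $\EE\,\ell(\CC(X),W)$ over settings consistent with $\rho$. We write $\OPT(\rho)=\min_\CC\err_\rho(\CC)$.
\end{definition}

\begin{definition}
In each \textbf{turn} of a \textbf{dialogue}, one agent broadcasts a message that depends on its own signal and the transcript so far. The transcript determines who speaks, a prefix-free binary code for the message, when to stop, and the mixed action that is finally taken. The \textbf{length} of the dialogue is the largest possible total number of bits.
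\end{definition}

A dialogue is a special kind of strategy. It may be designed using the records. If an agent makes the final decision privately, we count that decision as a turn. Note that the signal profiles producing a given transcript form a product set.

\setcounter{theorem}{0}
\begin{theorem}\label{thm:main}
For every task, all records $\rho$, and every $\epsilon\in(0,1]$, there is a dialogue $\DD$ with
\[
\err_\rho(\DD)\le\OPT(\rho)+\epsilon
\]
that has $O(nd\,\epsilon^{-1}\log(2/\epsilon))$ turns and length $O(nd^2\epsilon^{-3}\log k)$. Every message is a list of $O(\epsilon^{-2}\log k)$ scenarios. The implied constants are absolute.
\end{theorem}

The additive $\epsilon$ need never make the team worse than its best member. If that member's loss is at most $\OPT(\rho)+\epsilon$, let it announce its action instead. Otherwise the dialogue is strictly better than every agent in every consistent setting. The theorem also holds when the records are only known to lie in a compact convex set, with both guarantees taken in the worst case over that set. For fixed $n$ and known records, a version with shared randomness runs in time polynomial in the size of the records, $k$ and $1/\epsilon$ (Section~\ref{sec:time}).

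For the converse, fix a joint distribution of an outcome $Y$ and signals $X$, where $Y$ lies in a finite set $\YY$ with $|\YY|\ge2$. Fix also a loss $\ell(a,Y)\in[0,1]$ on $k$ actions. Let $L(\alpha)$ be the least length of a dialogue whose expected loss under this one distribution is at most $\alpha$. Let $K(\alpha)$ be the least $b$ for which there are concepts $Z\in\{0,1\}^b$, jointly distributed with $(Y,X)$, such that the records on the scenario $W=(Y,Z)$ have $\OPT\le\alpha$.

\begin{theorem}\label{thm:converse}
For every $\alpha$ at least the Bayes risk given $X$, and every $\epsilon\in(0,1]$,
\[
K(\alpha)\le L(\alpha)
\qquad\text{and}\qquad
L(\alpha+\epsilon)=O\big(n\,(K(\alpha)+\log|\YY|)^2\,\epsilon^{-3}\log k\big).
\]
\end{theorem}

Our last result shows that Theorem~\ref{thm:main} is close to the limit of what is possible.

\begin{theorem}\label{thm:limits}
Consider binary classification with two agents. In (ii)--(iv), the dialogue may be randomized and may be designed for the given setting.
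\begin{enumerate}
\item[(i)] \textbf{Records.} For every even $M\ge2$ there is a labeled set of $M^2+4$ scenarios with the following property. For every rule $\CC:\Delta(\WW)^2\to\Delta(\{0,1\})$, there is a setting whose signals are calibrated forecasts, in which $\CC$ has error at least $1/2$ and $\OPT\le2/(M+2)$.
\item[(ii)] \textbf{Turns.} For all $r\ge1$ and $M\ge2$ there is a setting with $2M^r$ scenarios and $\OPT=0$, in which every dialogue of length $L$ with at most $r$ turns has error at least $\frac12-r\sqrt{L/M}$.
\item[(iii)] \textbf{Bits.} For infinitely many $d$ there is a setting with $\OPT=0$, in which every dialogue with error at most $1/3$ has length $\Omega(d^2/\log^2d)$.
\item[(iv)] \textbf{Independence.} For every even $N\ge2$ and $\delta\in(0,1)$ there is a setting with $N$ scenarios, whose signals are independent given the scenario, in which some strategy has error at most $\delta$ but every dialogue of length $L$ has error at least $\frac12-\sqrt L/(\delta N)^{1/4}$.
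\end{enumerate}
\end{theorem}

With $r=2$, part (ii) shows that one message from each agent can require $\Omega(2^{d/2})$ bits to achieve error $1/3$. With $M=d^{c+3}$ and $r=\lfloor(d-1)/\log_2M\rfloor$, it shows that dialogues of length $d^c$ can require $\Omega(d/\log d)$ turns. For fixed $n$ and $\epsilon$, Theorem~\ref{thm:main} uses $O(d)$ turns.

\section{Implications for Human-AI Collaboration}

We first place the result among earlier approaches, and then describe what it says about designing a team.

\subsection{Earlier Approaches}

\paragraph{Robust Aggregation.}
The benchmark $\OPT$ is due to \citet{deoliveira}, whose work is the closest to ours. They characterize optimal strategies by decomposing the task into components and assigning each component to a source. Proposition~\ref{prop:dual} below is a form of this duality, and we do not claim it as new. Their decision maker sees every signal in full. Theorem~\ref{thm:main} shows that polylogarithmically many bits in the number of states suffice. \citet{guo} study a related benchmark for calibrated forecasts of a binary outcome, which uses the joint distribution of the forecasts.

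\paragraph{Agreement Protocols.}
Bayesian agents can agree after a short conversation \citep{aaronson}, and their agreement is accurate when their signals are substitutes \citep{frongillo}. \citet{collina} replace the common prior with learning, and obtain guarantees relative to benchmark classes. \citet{bedaywi} efficiently design protocols that compete with every $b$-bit protocol using $2^{O(b)}/\epsilon^2$ bits. These approaches use the joint distribution, or labeled examples on which the agents predict together. Our dialogue uses neither. In exchange, it requires the concepts to be given.

\paragraph{Communication Complexity.}
\citet{auy} showed that a two-party Boolean function whose inputs can be covered by $2^d$ monochromatic rectangles has a protocol of $O(d^2)$ bits. See \citet{draisma} for several parties, and \citet{jain} for an application to a linear programming bound. Their theorem is the special case of our Proposition~\ref{prop:dialogue} in which scenarios are rectangles. For two agents and two actions, our $d^2$ bound can in turn be reached by discretizing and applying their theorem. That argument rests on conflicts between \textit{pairs} of scenarios. In a general task, an obstruction to acting can involve many scenarios at once, and we need a different proof.

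Our main tool, Lemma~\ref{lem:list}, is a real-valued relative of the container method \citep{kw,bms,st}. It uses the random playout from minimax online prediction \citep{cesa,rakhlin}. The potential is the usual exponential one \citep{fs}. Protocols that exchange examples and reweight them also appear in distributed learning \citep{kane}.

\subsection{Designing a Team}

\citet{peng} leave one opening for collaboration: an agent who is certain may overrule the others. Our proof shows that every guarantee from individual records is a graded version of this. In the simplest case, each agent commits to a set of scenarios and is charged when the truth falls outside it. The team then reasons as though all of the commitments were certain. In general the charges may be fractional. The guarantee is the sum of the agents' average charges, so it can be audited by testing each agent alone.

This suggests evaluating agents on intermediate concepts and letting them exchange cases over several turns. Concept-based models \citep{koh} provide such an interface, and \citet{bogani} report complementarity when people correct a model's concepts. There are real costs. The concepts need ground truth, and all records must describe the same population. A poor choice of concepts can leave $\OPT$ equal to the loss of the best agent. Theorem~\ref{thm:converse} locates what joint knowledge contributes to a short dialogue: up to the stated overhead, it is needed only to choose the concepts.

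\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first turn a guarantee into an inequality that holds in each scenario. We then construct a dialogue that nearly preserves this inequality.

\subsection{Preliminaries}

For $q\in\Delta(\WW)$ and $f:\WW\to\mathbb R$, write $\ip qf=\sum_wq(w)f(w)$. Let $V(q)=\min_{a\in A}\ip q{\ell(a,\cdot)}$ be the Bayes risk at belief $q$.

\paragraph{Dividing Labor.}
Think of $c_i(x_i,w)$ below as the loss of agent $i$ on a subtask of its own.

\begin{definition}
A \textbf{split} is a tuple of functions $c_i:\XX_i\times\WW\to[0,1]$ such that
\begin{equation}\label{eq:split}
\sum_{i=1}^n\min_{x_i\in\XX_i}\ip q{c_i(x_i,\cdot)}\ge V(q)
\qquad\text{for all }q\in\Delta(\WW).
\end{equation}
Its \textbf{cost} under records $\rho$ is $\sum_i\EE_{\rho_i}c_i(X_i,W)$.
\end{definition}

\begin{proposition}\label{prop:dual}
Let $\mathcal R$ be a nonempty compact convex set of record profiles, such as a single profile. For every strategy $\CC$, there is a split whose cost under each $\rho\in\mathcal R$ is at most $\max_{\rho'\in\mathcal R}\err_{\rho'}(\CC)$.
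\end{proposition}

\begin{proof}
Let $\mathcal K$ be the compact convex set of tuples $c$ with values in $[0,1]$ satisfying
\begin{equation}\label{eq:cover}
\sum_ic_i(x_i,w)\ge\ell(\CC(x),w)\qquad\text{for all }x,w.
\end{equation}
Averaging \eqref{eq:cover} over $w\sim q$ shows that every $c\in\mathcal K$ is a split.

Fix $\rho$ and a scenario $w$ of positive probability. The worst case given $W=w$ maximizes $\EE\,\ell(\CC(X),w)$ over couplings of the conditional distributions of the $X_i$. By linear programming duality, this maximum equals the minimum of $\sum_i\EE[c_i(X_i,w)\mid W=w]$ over real functions $c_i(\cdot,w)$ satisfying \eqref{eq:cover} at $w$.

We may take these functions to have values in $[0,1]$. Their minima have a nonnegative sum by \eqref{eq:cover}, so adding constants that sum to zero makes all of them nonnegative. Truncating them at $1$ then preserves \eqref{eq:cover}, because $\ell\le1$, and does not increase the objective. On scenarios of probability zero, set $c_i=1$.

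Hence $\err_\rho(\CC)$ is the minimum cost under $\rho$ of a member of $\mathcal K$. The cost is bilinear in $(\rho,c)$, so the minimax theorem on $\mathcal R\times\mathcal K$ completes the proof.
\end{proof}

\paragraph{Sampling Scenarios.}
Fix a split, a distribution $q\in\Delta(\WW)$, and an integer $t\ge1$. Let $U_1,\dots,U_t$ be independent draws from $q$, and define
\[
\psi_i(w_1,\dots,w_t)=\min_{x_i\in\XX_i}\sum_{j=1}^tc_i(x_i,w_j),
\qquad
v_i=\frac1t\,\EE\,\psi_i(U_1,\dots,U_t).
\]
These quantities are public: they do not depend on the realized signals.

\begin{lemma}\label{lem:sample}
$\sum_iv_i\ge V(q)-\sqrt{\ln k/(2t)}$.
\end{lemma}

\begin{proof}
Let $\hat q$ be the empirical distribution of $U_1,\dots,U_t$. By \eqref{eq:split},
\[
\frac1t\sum_i\psi_i(U_1,\dots,U_t)\ge V(\hat q)\ge V(q)-\max_{a\in A}\ip{q-\hat q}{\ell(a,\cdot)}.
\]
By Hoeffding's lemma, each of the $k$ terms in the maximum is centered and subgaussian with variance proxy $1/(4t)$. The expected maximum is therefore at most $\sqrt{\ln k/(2t)}$.
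\end{proof}

\paragraph{Turning a Short List into a Bound on Every Scenario.}
For a list $\sigma=(w_1,\dots,w_j)$ with $0\le j\le t$, let
\[
\phi_i(\sigma)=\EE\,\psi_i(w_1,\dots,w_j,U_{j+1},\dots,U_t).
\]
For $j<t$, define the public function
\begin{equation}\label{eq:h}
h_{i,\sigma}(w)=v_i+\phi_i(\sigma,w)-\phi_i(\sigma).
\end{equation}

\begin{lemma}\label{lem:list}
Every list $\sigma$ of length less than $t$ has $\ip q{h_{i,\sigma}}=v_i$. For every $x_i\in\XX_i$, some such list satisfies
\[
h_{i,\sigma}(w)\le c_i(x_i,w)\qquad\text{for all }w\in\WW.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\sum_wq(w)\phi_i(\sigma,w)=\phi_i(\sigma)$.

For the second, start from the empty list. As long as the list has length less than $t$ and some $w$ has $c_i(x_i,w)<h_{i,\sigma}(w)$, append that $w$. Suppose that the list reaches length $t$. Adding the $t$ strict inequalities and telescoping gives
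\[
\sum_{j=1}^tc_i(x_i,w_j)<tv_i+\phi_i(w_1,\dots,w_t)-\phi_i(\emptyset)=\psi_i(w_1,\dots,w_t).
\]
This contradicts the definition of $\psi_i$ as a minimum. So the process stops earlier, at a list with the desired property.
\end{proof}

In words, the agent keeps naming scenarios that it finds more plausible than its listeners would presume. When it stops, the listeners have learned a bound that is valid in \textit{every} scenario. Moreover, they know the average of that bound before the agent speaks.

\subsection{Main Proof}

\begin{proposition}\label{prop:dialogue}
For every split $c$ and every $\epsilon\in(0,1]$, there is a dialogue $\DD$, with the turns, length and messages stated in Theorem~\ref{thm:main}, such that
\begin{equation}\label{eq:goal}
\ell(\DD(x),w)\le\sum_ic_i(x_i,w)+\epsilon\qquad\text{for all }x,w.
\end{equation}
\end{proposition}

Theorem~\ref{thm:main} and its extension to sets of records follow at once. Apply Proposition~\ref{prop:dual} to an optimal strategy, apply Proposition~\ref{prop:dialogue} to the resulting split, and take expectations in \eqref{eq:goal}. The expectation of the right side depends only on the records.

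\begin{proof}
Let $\eta=4\ln|\WW|/\epsilon$, and note that $\eta>1$. The agents maintain public functions $m_i:\WW\to[0,1]$, initially zero, with the invariant $m_i\le c_i(x_i,\cdot)$. Write $m=\sum_im_i$, and for $g\in\Delta(A)$ let
\[
F(g,m)=\frac1\eta\ln\sum_{w\in\WW}\exp\big(\eta\,(\ell(g,w)-m(w))\big).
\]
The dialogue repeats the following steps, breaking ties by a fixed rule.
\begin{enumerate}
\item Let $g$ minimize $F(\cdot,m)$, and let $G=F(g,m)$. If $G\le\epsilon$, stop and take the mixed action $g$.
\item Let $q(w)\propto\exp(\eta(\ell(g,w)-m(w)))$ and $t=\lceil8\ln k/G^2\rceil$. Compute $v_1,\dots,v_n$ for this $q$ and $t$. The speaker is an agent $i$ who maximizes $v_i-\ip q{m_i}$.
\item Agent $i$ broadcasts a list $\sigma$ given by Lemma~\ref{lem:list}. Everybody replaces $m_i$ with the pointwise maximum of $m_i$ and $h_{i,\sigma}$.
\end{enumerate}

\textit{Correctness.} Lemma~\ref{lem:list} preserves the invariant. When the dialogue stops, $\ell(g,w)-m(w)\le G\le\epsilon$ for every $w$. This gives \eqref{eq:goal}.

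\textit{Some agent can help.} Suppose that $G>\epsilon$. The partial derivative of $F$ with respect to the weight on action $a$ is $\ip q{\ell(a,\cdot)}$. Since $g$ minimizes $F$ over the simplex, it follows that $\ip q{\ell(g,\cdot)}=V(q)$. Let $H(q)\le\ln|\WW|$ be the entropy of $q$. The definition of $q$ gives
\begin{equation}\label{eq:gibbs}
G=\ip q{\ell(g,\cdot)-m}+\frac{H(q)}\eta\le V(q)-\ip qm+\frac\epsilon4.
\end{equation}
Thus $V(q)-\ip qm\ge3G/4$. Our choice of $t$ makes the error term in Lemma~\ref{lem:sample} at most $G/4$, so
\[
\sum_i\big(v_i-\ip q{m_i}\big)\ge\frac G2.
\]
The speaker's term is therefore at least $G/(2n)$.

\textit{Every turn makes progress.} The turn increases $m$ by $u=\max\{h_{i,\sigma}-m_i,0\}$. We have $0\le u\le1$, since $h_{i,\sigma}\le c_i(x_i,\cdot)\le1$ and $m_i\ge0$. Whichever list is sent, Lemma~\ref{lem:list} gives
\[
\ip qu\ge v_i-\ip q{m_i}\ge\frac G{2n}.
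\]
For $s\in[0,1]$, convexity gives $e^{-\eta s}\le1-(1-e^{-\eta})s\le1-s/2$. So the next value $G'$ satisfies
\begin{equation}\label{eq:progress}
G'\le F(g,m+u)=G+\frac1\eta\ln\ip q{e^{-\eta u}}\le G-\frac{\ip qu}{2\eta}\le(1-\theta)G,
\qquad\text{where }\theta=\frac1{4n\eta}.
\end{equation}

\textit{Counting bits.} Initially $G\le1+\epsilon/4\le2$. By \eqref{eq:progress}, there are at most $1+\theta^{-1}\ln(2/\epsilon)$ turns, and $\theta^{-1}=O(nd/\epsilon)$.

In each turn $\epsilon<G\le2$, so $t\le14\ln k/G^2=O(\epsilon^{-2}\log k)$. A list of length less than $t$ has a prefix-free encoding with at most $t(d+1)$ bits. In the turn that comes $j$ turns before the last, \eqref{eq:progress} gives $G>\epsilon(1-\theta)^{-j}$. The length is therefore at most
\[
14(d+1)\ln k\sum_{j\ge0}\frac{(1-\theta)^{2j}}{\epsilon^2}
\le\frac{14(d+1)\ln k}{\theta\epsilon^2}
=O(nd^2\epsilon^{-3}\log k).\qedhere
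\]
\end{proof}

\subsection{Running Time}\label{sec:time}

For known records, minimizing the cost over $(\CC,c)$ subject to \eqref{eq:cover} is a linear program, and its size is polynomial for fixed $n$. It remains to run the dialogue. We count arithmetic operations, exponentials, logarithms and random draws at unit cost.

\begin{proposition}
With shared randomness, Proposition~\ref{prop:dialogue} holds in expectation over the coins for a dialogue that uses a number of operations polynomial in $n$, $k$, $|\WW|$, $\max_i|\XX_i|$ and $1/\epsilon$.
\end{proposition}

\begin{proof}
We make two changes. First, we start from any $g$, carry it from step to step, and set $G=F(g,m)$ without minimizing. Suppose that $G>\epsilon$ and $\ip q{\ell(g,\cdot)}>V(q)+\epsilon/8$. Then everybody silently replaces $g$ with $(1-\gamma)g+\gamma a$, where $a$ is a best action for $q$ and $\gamma=\epsilon/(8\eta)$. By Hoeffding's lemma, $G$ falls by at least $\gamma\epsilon/8-\eta\gamma^2/2=\epsilon^2/(128\eta)$. So there are $O(\eta/\epsilon^2)$ silent steps. An agent speaks only when no silent step applies. Then \eqref{eq:gibbs} loses a further $\epsilon/8$, and $\sum_i(v_i-\ip q{m_i})\ge3G/8$.

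Second, in each turn we replace $\phi_i$ with its average $\hat\phi_i$ over $B$ fresh public draws of $(U_1,\dots,U_t)$. We use $\hat\phi_i$ and $\hat v_i=\hat\phi_i(\emptyset)/t$ both in \eqref{eq:h} and in choosing the speaker. The telescoping argument in Lemma~\ref{lem:list} is unchanged, so the invariant always holds. Finding the list takes $O(t|\WW|)$ evaluations of $\hat\phi_i$.

Let $\xi=\epsilon/(24n)$, and let $T$ be the bound on the number of turns obtained with $\theta/2$ in place of $\theta$. There are at most $2|\WW|^t$ lists, and $0\le\psi_i\le t$. By Hoeffding's inequality and a union bound, $B=O((t/\xi)^2(td+\log(nT/\epsilon)))$ ensures that $|\hat\phi_i-\phi_i|\le\xi$ for all agents and lists, except with probability $\epsilon/T$. In that event $\ip qu\ge3G/(8n)-3\xi\ge G/(4n)$, so \eqref{eq:progress} holds with $\theta/2$. Cut the dialogue off if it would exceed the resulting bounds on turns or length. This happens with probability at most $\epsilon$, and so adds at most $\epsilon$ to the expected loss. Finally, run the construction with $\epsilon/2$.
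\end{proof}

\section{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For the second bound, apply Theorem~\ref{thm:main} to the scenario $W=(Y,Z)$. The true distribution is one of the consistent settings.

For the first, take a dialogue of length $L(\alpha)$ with loss at most $\alpha$. Let $Z$ be its transcript, which takes at most $2^{L(\alpha)}$ values. The profiles producing transcript $z$ form a product $R_1(z)\times\dots\times R_n(z)$. The record of agent $i$ says that $X_i\in R_i(Z)$ almost surely. Hence, in every consistent setting, the dialogue produces the transcript $Z$ almost surely. Its loss is then determined by the distribution of $(Y,Z)$, which the records fix. So $\OPT\le\alpha$.
\end{proof}

We prove the four parts of Theorem~\ref{thm:limits} in turn. In a fixed setting, we may fix the coins of a randomized dialogue without increasing its error. Mutual information $I$ is measured in nats, and $\TV$ denotes total variation distance.

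\begin{proof}[Proof of (i)]
The scenarios are the cells $(r,s)\in[M]^2$ and four decoys $e_{ab}$, with $a,b\in\{0,1\}$. Write $\bar r$ for the parity of $r$. Cell $(r,s)$ has label $\bar r\oplus\bar s$, and decoy $e_{ab}$ has label $1\oplus a\oplus b$.

Draw $(r,s)$ uniformly. Let $W=(r,s)$ with probability $M/(M+2)$, and let $W=e_{\bar r\bar s}$ otherwise. Agent 1 learns $r$ and agent 2 learns $s$, and their signals are their posteriors. These are uniform on the sets
\[
E_r=\{(r,s'):s'\in[M]\}\cup\{e_{\bar r0},e_{\bar r1}\},
\qquad
E'_s=\{(r',s):r'\in[M]\}\cup\{e_{0\bar s},e_{1\bar s}\},
\]
which determine $r$ and $s$. In every consistent setting, the guess $\bar r\oplus\bar s$ is correct whenever $W$ is a cell. So $\OPT\le2/(M+2)$.

Each of $E_r$ and $E'_s$ contains $M/2+1$ scenarios of each label. Their intersection $\{(r,s),e_{\bar r\bar s}\}$ contains one of each label. Now rename the scenarios by a uniformly random permutation that preserves labels. This does not change $\OPT$. Given $r$, $s$ and the original scenario, the renamed pair of sets is uniform among all pairs with these counts. It is therefore independent of the label. So $\CC$ has error $1/2$ on average over permutations, and at least $1/2$ for one of them.
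\end{proof}

\begin{proof}[Proof of (ii)]
We use pointer chasing and the round elimination argument of \citet{mnsw} and \citet{sen}. Take a complete $M$-ary tree of depth $r$, whose levels are owned alternately by the two agents. Every internal node holds a uniform pointer to a child, and every leaf holds a uniform bit, all independently. Each agent sees the nodes that it owns. The scenario is the path obtained by following pointers from the root, together with the bit at its end. That bit is the label. In every consistent setting, each agent's nodes on the path $W$ agree with $W$ almost surely. Following the pointers therefore recovers $W$, and $\OPT=0$.

Consider protocols with $r+1$ alternating messages, each having at most $2^L$ possible values, that start with the agent who does \textit{not} own the root. Let $\frac12+\beta_r$ be their best accuracy. A dialogue of length $L$ with at most $r$ turns takes this form after we merge consecutive turns of one speaker and add empty messages. So it suffices to bound $\beta_r$. Clearly $\beta_0=0$.

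For $r\ge1$, say that agent 1 owns the root, and let $J$ be its pointer. Let $A_j$ and $B_j$ be the nodes of subtree $j$ seen by agents 1 and 2. The first message $Q$ is a function of the independent variables $B_1,\dots,B_M$, so $\sum_jI(B_j;Q)\le L\ln2$. By Pinsker's and Jensen's inequalities, conditioning on $Q$ moves the distribution of $B_J$ by at most $\sqrt{L/M}$ in total variation, on average over $J$ and $Q$.

Each value of $(J,Q)$ yields a protocol for subtree $J$. Agent 1 samples its other subtrees, and agent 2 samples its other subtrees conditionally on $B_J$ and $Q$ (arbitrarily if these are incompatible). They then exchange the remaining $r$ messages. Agent 1 speaks first and does not own the new root, so this protocol has accuracy at most $\frac12+\beta_{r-1}$ on a uniform subtree. When $B_J$ is instead conditioned on $Q$, it reproduces the original protocol given $(J,Q)$. Hence $\beta_r\le\beta_{r-1}+\sqrt{L/M}$, as required.
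\end{proof}

\begin{proof}[Proof of (iii)]
\citet{jks} prove that computing
\[
Y=\bigwedge_{u=1}^M\bigvee_{v=1}^M(x_{uv}\wedge y_{uv})
\]
with error $1/3$ requires $\Omega(M^2)$ bits of randomized communication, when the two parties hold $x,y\in\{0,1\}^{M\times M}$. By Yao's minimax principle, this bound holds under some input distribution. Draw the signals from that distribution.

Let the scenario be the lexicographically first witness for the value of $Y$. A witness for $Y=1$ names, in each row, a position where both bits are $1$. A witness for $Y=0$ names a row and, for each position in it, an agent whose bit is $0$. There are $M^M+M2^M$ possible witnesses, so $d=\Theta(M\log M)$. A witness is valid exactly when it satisfies one condition on $x$ and one condition on $y$. It is therefore valid almost surely in every consistent setting. Evaluating the formula gives $\OPT=0$, while $M^2=\Omega(d^2/\log^2d)$.
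\end{proof}

\begin{proof}[Proof of (iv)]
We use a planted form of the set intersection problem of \citet{bfs}. Let $W$ be uniform on $N$ scenarios, half of each label, and let $p=\sqrt{\delta/N}$. Given $W$, each agent independently receives a set $X_i$ that contains $W$ and contains each other scenario independently with probability $p$. Then $X_1\cap X_2=\{W\}$ except with probability at most $Np^2=\delta$. So some strategy has error at most $\delta$.

Let $P_0$ be the distribution under which all $2N$ membership bits are independent with mean $p$. Let $\mu_0$ be the distribution of the transcript $\tau$ under $P_0$, and set $\lambda_{i,w}(\tau)=P_0(w\in X_i\mid\tau)/p$. Conditioning on $w\in X_i$ turns $\mu_0$ into $\lambda_{i,w}\mu_0$. Let
\[
s_{i,w}=\TV(\lambda_{i,w}\mu_0,\mu_0)=\EE_{\mu_0}(1-\lambda_{i,w})_+.
\]
The mutual informations between $\tau$ and the $2N$ independent bits sum to at most $L\ln2$. By Pinsker's inequality, the term for the bit $w\in X_i$ is at least $2p\,s_{i,w}^2$. So $\sum_{i,w}s_{i,w}\le\sqrt{NL/p}$ by Cauchy--Schwarz.

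Transcripts correspond to product sets, so $X_1$ and $X_2$ are independent under $P_0$ given $\tau$. In the actual setting, the transcript given $W=w$ therefore has distribution $\mu_w=\lambda_{1,w}\lambda_{2,w}\mu_0$. For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$, and hence
\[
\frac1N\sum_w\TV(\mu_w,\mu_0)\le\frac1N\sum_{i,w}s_{i,w}\le\sqrt{\frac L{Np}}=\frac{\sqrt L}{(\delta N)^{1/4}}.
\]
A transcript drawn from $\mu_0$ independently of $W$ gives error exactly $1/2$. The claim follows.
\end{proof}

\section{Conclusion}

Suppose that agents have known individual records on shared concepts. We showed that, for any finite task with bounded loss, a short dialogue achieves up to $\epsilon$ everything that these records can guarantee. Conversely, the performance of every short dialogue is guaranteed by records on a few concepts. In the worst case, both the records and repeated interaction are needed.

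\paragraph{Open Problems.}
Our lower bounds concern the dependence on $d$, and we do not know the optimal dependence on $\epsilon$. The dialogue depends on the task, and it would be useful to have one that serves all tasks with $k$ actions at once. It is also natural to ask whether $d$ can be replaced by the mutual information between the scenario and each agent's signal. Finally, Theorem~\ref{thm:converse} shows that good concepts exist whenever a short dialogue does, but not how to find them from data on each agent alone.

\end{document}
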